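\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[A short existence proof for approximate KKT pairs]{On the existence of approximate KKT pairs in robust interval-valued multiobjective optimization: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate Pareto solutions, KKT conditions, Robust optimization, Interval-valued objectives, Support functions.}
\subjclass{90C29, 90C46, 49J52}

\begin{document}

\begin{abstract}
This paper concerns an existence theorem of Quan, An and Tuyen for nonsmooth interval-valued multiobjective problems with uncertain constraints. The theorem provides an almost regular $\mathcal{E}$-Pareto solution of the robust problem at which the Karush--Kuhn--Tucker conditions hold approximately. We give a short proof that uses neither Ekeland's principle, nor a chain rule, nor the subdifferential formula for supremum functions. We first minimize one coercive function. We then bound its penalty term from above by support functions, so that no subdifferential of a worst-case constraint is ever needed. As a by-product, the scalarized objective has to be bounded from below only on the feasible set.
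\end{abstract}

\maketitle

\section{Introduction}

In robust optimization, a constraint containing an unknown parameter is imposed for all admissible values of that parameter; see \cite{BEN}. The constraint function is therefore a maximum, usually over an infinite set. Optimality conditions for nonsmooth multiobjective problems of this kind can be found in, e.g., \cite{Chuong,GO}.

\medskip

An exact solution may not exist, and it may have no multipliers when it does exist. Loridan \cite{Loridan} dealt with both obstacles by allowing small errors in optimality and in feasibility, and by applying Ekeland's variational principle to a penalized objective. For problems with infinitely many constraints, see \cite{SSN}. Approximate solutions of interval-valued problems are studied in \cite{HTT,Tuyen,ZLH}.

\medskip

Quan, An and Tuyen \cite{QAT} combined these settings. Their main existence result, \cite[Theorem 3.2]{QAT}, yields an almost regular $\mathcal{E}$-Pareto solution with approximate Karush--Kuhn--Tucker (KKT) multipliers, and it requires no constraint qualification. Their dual problem is defined in terms of this pair. Their proof, the only one known to us, uses Fermat's rule, the sum rule, and three further results: Ekeland's principle, a chain rule for the penalty term, and Chuong's estimate for the limiting subdifferential of a maximum over a compact set, taken from the proof of \cite[Theorem 3.3]{Chuong}.

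\medskip

In this paper, we prove the theorem and its scalar form \cite[Theorem 3.1]{QAT} without these three results. The main observation is that the penalty term need not be differentiated. A minimizer stays a minimizer when the function is replaced by a majorant that touches it at that point, and the tolerance in the conclusion leaves room for a majorant of the penalty that is \emph{convex}. Up to a constant, this majorant is a sum of support functions, and their subdifferentials are the closures of the sets in the KKT condition.

\medskip

The individual ingredients have earlier sources. We keep the scalarization and the quadratic penalty of \cite{QAT}. Replacing Ekeland's principle in $\mathbb{R}^n$ by a coercive perturbation is the device of Hiriart-Urruty \cite{HU}; compare McShane's penalty proof of the multiplier rule \cite{McShane}. Upper convex approximations go back to Pshenichnyi \cite{Psh} (see also \cite{Dolgopolik}), and the related convexificators are applied to robust problems in \cite{GO}. Lemma~\ref{lem-upper} follows a maximizing parameter and uses a mean value inequality and compactness, as is classical for maximum functions \cite{Chuong,Clarke,Danskin}. Our contribution is to show that this one-sided estimate at a single point is all that the theorem requires.

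\medskip

Section~\ref{sec-prelim} fixes the notation and states the standard facts we use. Section~\ref{sec-main} contains the proof, followed by a weakening of the boundedness assumption. Section~\ref{sec-concl} gives a brief summary.

\section{Preliminaries}\label{sec-prelim}

We work in the Euclidean space $\mathbb{R}^n$, with closed unit ball $\mathbb{B}$. We write $\mathrm{cl}\,A$ and $\mathrm{co}\,A$ for the closure and the convex hull of a set $A$, and $t^+:=\max\{t,0\}$.

\begin{definition}[{see \cite[Chapter 1]{Mor}}]
Let $A$ be locally closed around $z\in A$. The \emph{limiting normal cone} $N(z;A)$ consists of the limits of sequences $\xi_k$ for which there are points $z_k\in A$, $z_k\to z$, such that, for each $k$,
\[
\langle \xi_k,x-z_k\rangle\le o(\|x-z_k\|)\quad\text{as } x\to z_k,\ x\in A.
\]
The \emph{limiting subdifferential} at $z$ of a function $h$, Lipschitz around $z$, is
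\[
\partial h(z):=\{\xi : (\xi,-1)\in N((z,h(z));\mathrm{epi}\,h)\}.
\]
\end{definition}

For convex sets and functions, these are the usual objects of convex analysis. If $h$ has Lipschitz constant $K$ around $z$, then $\partial h(z)\subset K\mathbb{B}$; see \cite[Chapter 1]{Mor} for both facts. The \emph{support function} $\sigma_C(u):=\sup_{c\in C}\langle c,u\rangle$ of a nonempty bounded convex set $C$ is convex and Lipschitz, and by \cite[Theorem 13.1]{Rock},
\begin{equation}\label{eq-support}
\partial\sigma_C(0)=\mathrm{cl}\,C.
\end{equation}
This includes the case of the norm, $\|\cdot\|=\sigma_{\mathbb{B}}$.

The only nonconvex calculus we import is the sum rule together with Fermat's rule.

\begin{proposition}[{see \cite[Proposition 1.114 and Theorem 3.36]{Mor}}]\label{prop-sum}
Let $h=h_1+\dots+h_r$, where each $h_l$ is Lipschitz around $z$. Then $\partial h(z)\subset\sum_l\partial h_l(z)$. If $z$ is a local minimizer of $h$ on a closed set $A$, then
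\[
0\in\partial h_1(z)+\dots+\partial h_r(z)+N(z;A).
\]
\end{proposition}

Applied on a segment, it gives the standard mean value inequality. We recall the argument.

\begin{proposition}[{see \cite[Corollary 3.51]{Mor}}]\label{prop-mean}
If $x\ne z$ and $h$ is Lipschitz on an open set containing $[z,x]$, then $h(x)-h(z)\le\langle\xi,x-z\rangle$ for some $y\in[z,x]$ and $\xi\in\partial h(y)$.
\end{proposition}

\begin{proof}
Choose $a$ with $\langle a,x-z\rangle=h(x)-h(z)$. The function $h-\langle a,\cdot\rangle$ has equal values at $z$ and $x$, so it attains its minimum over $[z,x]$ at some $y\ne x$. By Proposition~\ref{prop-sum}, $a-\xi\in N(y;[z,x])$ for some $\xi\in\partial h(y)$. Thus $\langle a-\xi,x-y\rangle\le0$, and $x-y$ is a positive multiple of $x-z$.
\end{proof}

Finally, for compact intervals $A=[a^L,a^U]$, $B=[b^L,b^U]$ and $t\ge0$, we have
\[
A-tB=[a^L-tb^U,\,a^U-tb^L].
\]
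The relation $A\le_{LU}B$ means that $a^L\le b^L$ and $a^U\le b^U$. We write $A<_{LU}B$ if in addition $A\ne B$.

\section{Approximate optimality conditions}\label{sec-main}

The setting is that of \cite{QAT}. Let $I:=\{1,\dots,m\}$ and $J:=\{1,\dots,p\}$. Let $S\subset\mathbb{R}^n$ be closed, and let $f_i=[f_i^L,f_i^U]$, $i\in I$, where $f_i^L,f_i^U\colon\mathbb{R}^n\to\mathbb{R}$ are locally Lipschitz and $f_i^L\le f_i^U$ on $S$. For $j\in J$, let $\mathcal{V}_j\subset\mathbb{R}^{n_j}$ be nonempty and compact, and let $g_j\colon\mathbb{R}^n\times\mathcal{V}_j\to\mathbb{R}$. Put
\[
g_j(x):=\sup_{v\in\mathcal{V}_j}g_j(x,v),\qquad
\mathcal{V}_j(x):=\{v\in\mathcal{V}_j: g_j(x,v)=g_j(x)\}.
\]
The robust problem is
\begin{align}\label{RMP}\tag{RMP}
LU\text{-}&\mathrm{Min}\ (f_1(x),\dots,f_m(x))\\
&\text{subject to}\ \ x\in\Omega:=\{x\in S: g_j(x)\le0,\ j\in J\}.\notag
\end{align}
We assume throughout that $\Omega\neq\emptyset$. This is tacit in \cite{QAT} and cannot be dropped (Example~\ref{ex-empty}). We also assume the following conditions for all $z\in S$ and $j\in J$, where $\partial_x$ denotes the subdifferential in the first variable.
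\begin{itemize}
\item[($\mathcal{C}_1$)] There are an open ball $U$ centered at $z$ and a number $K$ such that $g_j(\cdot,v)$ is $K$-Lipschitz on $U$ for every $v\in\mathcal{V}_j$, and $g_j(x,\cdot)$ is upper semicontinuous on $\mathcal{V}_j$ for every $x\in U$.
\item[($\mathcal{C}_2$)] If $\xi_k\in\partial_xg_j(y_k,v_k)$ with $v_k\in\mathcal{V}_j$, and $(y_k,v_k,\xi_k)\to(z,v,\xi)$ with $v\in\mathcal{V}_j(z)$, then $\xi\in\partial_xg_j(z,v)$.
\end{itemize}
By ($\mathcal{C}_1$), the set $\mathcal{V}_j(x)$ is nonempty for $x\in U$, and $g_j(\cdot)$ is $K$-Lipschitz on $U$. We abbreviate
\[
C_j(z):=\mathrm{co}\bigcup_{v\in\mathcal{V}_j(z)}\partial_xg_j(z,v).
\]

Fix tolerances $\mathcal{E}=(\mathcal{E}_1,\dots,\mathcal{E}_m)$, where $\mathcal{E}_i=[\epsilon_i^L,\epsilon_i^U]$, $0\le\epsilon_i^L\le\epsilon_i^U$, and $\theta:=\sum_{i\in I}(\epsilon_i^L+\epsilon_i^U)>0$. Put
\[
\Omega_{\mathcal{E}}:=\{x\in S: g_j(x)\le\sqrt\theta,\ j\in J\}.
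\]

\begin{definition}[{see \cite[Definition 3.2]{QAT}}]
A point $z\in\Omega_{\mathcal{E}}$ is an \emph{almost regular $\mathcal{E}$-Pareto solution} of \eqref{RMP} if there are no $x\in\Omega$ and $t\in\{1,\|x-z\|/\sqrt\theta\}$ such that
\begin{equation}\label{eq-dom}
f_i(x)\le_{LU}f_i(z)-t\mathcal{E}_i\ \text{ for all } i\in I,\ \text{ with $<_{LU}$ for some } i.
\end{equation}
\end{definition}

The associated scalar problem is
\begin{equation}\label{P}\tag{P}
\min_{x\in\Omega}\varphi(x),\qquad\text{where}\quad \varphi:=\sum_{i\in I}(f_i^L+f_i^U).
\end{equation}

\begin{definition}[{see \cite{Loridan} and \cite[Definition 3.3]{QAT}}]
A point $z\in\Omega_{\mathcal{E}}$ is an \emph{almost regular $\theta$-solution} of \eqref{P} if
\begin{equation}\label{eq-reg}
\varphi(z)\le\varphi(x)+\theta\quad\text{and}\quad
\varphi(z)\le\varphi(x)+\sqrt\theta\,\|x-z\|\qquad\forall x\in\Omega.
\end{equation}
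\end{definition}

The uncertain parameters are handled by the following estimate.

\begin{lemma}\label{lem-upper}
For $z\in S$ and $j\in J$, the set $C_j(z)$ is nonempty and bounded, and
\[
g_j(x)-g_j(z)\le\sigma_{C_j(z)}(x-z)+o(\|x-z\|)\quad\text{as } x\to z.
\]
\end{lemma}

\begin{proof}
We omit the index $j$ and take $U$ and $K$ from ($\mathcal{C}_1$). Then $C(z)\subset K\mathbb{B}$. For $x\in U\setminus\{z\}$, choose $v_x\in\mathcal{V}(x)$. Proposition~\ref{prop-mean} gives $y_x\in[z,x]$ and $\xi_x\in\partial_xg(y_x,v_x)\subset K\mathbb{B}$ with
\begin{equation}\label{eq-incr}
g(x)-g(z)\le g(x,v_x)-g(z,v_x)\le\langle\xi_x,x-z\rangle.
\end{equation}
The pairs $(v_x,\xi_x)$ lie in the compact set $\mathcal{V}\times K\mathbb{B}$. Let $(v,\xi)$ be any of their cluster points as $x\to z$. Since
\[
g(z,v_x)\ge g(x)-K\|x-z\|\to g(z),
\]
upper semicontinuity gives $v\in\mathcal{V}(z)$, and then ($\mathcal{C}_2$) gives $\xi\in C(z)$. Hence $C(z)\ne\emptyset$ and $\mathrm{dist}(\xi_x,C(z))\to0$ as $x\to z$. The right-hand side of \eqref{eq-incr} is at most $\sigma_{C(z)}(x-z)+\mathrm{dist}(\xi_x,C(z))\|x-z\|$, which proves the lemma.
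\end{proof}

We first treat the scalar problem. The proof applies to any locally Lipschitz function $\varphi$.

\begin{theorem}[{\cite[Theorem 3.1]{QAT}}]\label{thm-scalar}
Suppose that $\inf_S\varphi>-\infty$. Then \eqref{P} has an almost regular $\theta$-solution $z$ such that, for some $\lambda\in\mathbb{R}^p_+$,
\begin{align}
&0\in\partial\varphi(z)+\sum_{j\in J}\lambda_jC_j(z)+N(z;S)+\sqrt\theta\,\mathbb{B},\label{eq-kkt}\\
&\lambda_j>0\ \text{ if }\ 0<g_j(z)\le\sqrt\theta,\qquad \lambda_j=0\ \text{ if }\ g_j(z)\le0.\label{eq-sign}
\end{align}
\end{theorem}

\begin{proof}
Choose $x_0\in\Omega$ with $\varphi(x_0)\le\inf_\Omega\varphi+\theta$, and $\rho>0$ with $\rho\theta\ge\varphi(x_0)-\inf_S\varphi$. Put $\eta:=\sqrt\theta/3$ and $Q(x):=\rho\sum_{j\in J}[g_j(x)^+]^2$. The function
\[
\varphi+Q+\eta\|\cdot-x_0\|
\]
is continuous and coercive on the closed set $S$, so it has a minimizer $z$ on $S$. Comparing $z$ with $x_0$, and then with an arbitrary $x\in S$ by the triangle inequality, we get
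\begin{align}
&\varphi(z)+Q(z)+\eta\|z-x_0\|\le\varphi(x_0),\label{eq-A}\\
&\varphi(z)\le\varphi(x)+Q(x)-Q(z)+\eta\|x-z\|\qquad\forall x\in S.\label{eq-B}
\end{align}
By \eqref{eq-A}, $Q(z)\le\rho\theta$, so $z\in\Omega_{\mathcal{E}}$. Since $Q$ is nonnegative and vanishes on $\Omega$, \eqref{eq-A} and \eqref{eq-B} give the two inequalities in \eqref{eq-reg}. The numbers $\lambda_j:=2\rho\,g_j(z)^+$ satisfy \eqref{eq-sign}.

It remains to verify \eqref{eq-kkt}. Convexity of $t\mapsto(t^+)^2$ gives $(a^+)^2-(b^+)^2\le2a^+(a-b)$. Hence, as $x\to z$,
\begin{align*}
Q(x)-Q(z)&\le\sum_{j\in J}2\rho\,g_j(x)^+\,[g_j(x)-g_j(z)]\\
&\le\sum_{j\in J}\lambda_j\sigma_{C_j(z)}(x-z)+o(\|x-z\|).
\end{align*}
The second inequality follows from Lemma~\ref{lem-upper}, because $0\le2\rho\,g_j(x)^+\to\lambda_j$ and $\sigma_{C_j(z)}(x-z)=O(\|x-z\|)$. Near $z$ the remainder is at most $\eta\|x-z\|$. So, by \eqref{eq-B}, $z$ is a local minimizer on $S$ of
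\[
\varphi+\sum_{j\in J}\lambda_j\sigma_{C_j(z)}(\cdot-z)+2\eta\|\cdot-z\|.
\]
Proposition~\ref{prop-sum} and \eqref{eq-support} now give
\[
0\in\partial\varphi(z)+\sum_{j\in J}\lambda_j\,\mathrm{cl}\,C_j(z)+2\eta\mathbb{B}+N(z;S).
\]
Since $\sum_j\lambda_j\,\mathrm{cl}\,C_j(z)\subset\sum_j\lambda_jC_j(z)+\eta\mathbb{B}$ and $3\eta=\sqrt\theta$, we obtain \eqref{eq-kkt}.
\end{proof}

The main theorem follows by adding up endpoints, as in \cite{QAT}.

\begin{theorem}[{\cite[Theorem 3.2]{QAT}}]\label{thm-main}
Suppose that $\inf_S\varphi>-\infty$. Then \eqref{RMP} has an almost regular $\mathcal{E}$-Pareto solution $z$ such that, for some $\lambda\in\mathbb{R}^p_+$ satisfying \eqref{eq-sign},
\begin{equation}\label{eq-main}
0\in\sum_{i\in I}[\partial f_i^L(z)+\partial f_i^U(z)]+\sum_{j\in J}\lambda_jC_j(z)+N(z;S)+\sqrt\theta\,\mathbb{B}.
\end{equation}
\end{theorem}

\begin{proof}
Take $(z,\lambda)$ from Theorem~\ref{thm-scalar}. The sum rule turns \eqref{eq-kkt} into \eqref{eq-main}. Suppose that $x\in\Omega$ and $t\ge0$ satisfy \eqref{eq-dom}. Then
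\[
f_i^L(x)\le f_i^L(z)-t\epsilon_i^U,\qquad f_i^U(x)\le f_i^U(z)-t\epsilon_i^L\qquad\forall i\in I,
\]
and one of these inequalities is strict. Their sum is $\varphi(x)<\varphi(z)-t\theta$. By \eqref{eq-reg}, this is impossible both for $t=1$ and for $t=\|x-z\|/\sqrt\theta$.
\end{proof}

\begin{remark}
Lemma~\ref{lem-upper} asks for less than the inclusion $\partial g_j(z)\subset C_j(z)$ used in \cite{QAT}. Limiting subgradients are limits taken from nearby points, so that inclusion involves increments of $g_j$ at moving base points. The lemma only compares $g_j(x)$ with $g_j(z)$, and such an estimate does not in general bound the limiting subdifferential. For instance, $h(x)=-|x|$ satisfies $h(x)-h(0)\le\sigma_{\{0\}}(x)$, whereas $\partial h(0)=\{-1,1\}$. Nor did we have to show that $C_j(z)$ is closed.
\end{remark}

The next example shows that feasibility is needed, even when $\Omega_{\mathcal{E}}\ne\emptyset$.

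\begin{example}\label{ex-empty}
Let $n=m=p=1$, $S=\mathbb{R}$, $f_1^L(x)=f_1^U(x)=\sin x$, $g_1(x,v)=x^2+1$, and $\mathcal{E}_1=[0,1]$. Then $\theta=1$, $\Omega=\emptyset$, and $\Omega_{\mathcal{E}}=\{0\}$. At $z=0$, condition \eqref{eq-main} reads $0\in2+[-1,1]$, which is false.
\end{example}

Since \eqref{eq-A} bounds $z$ independently of $\rho$, the same proof gives a stronger statement.

\begin{proposition}\label{prop-ext}
Theorems~\ref{thm-scalar} and \ref{thm-main} remain true under the weaker assumption $\mu:=\inf_\Omega\varphi>-\infty$.
\end{proposition}

\begin{proof}
The function $\psi:=\max\{\varphi,\mu-1\}$ is locally Lipschitz, bounded from below, and equal to $\varphi$ on $\Omega$. Apply the proof of Theorem~\ref{thm-scalar} to $\psi$, with a fixed $x_0$ and with $\rho=k$ for all large integers $k$. By \eqref{eq-A}, the resulting points $z_k\in S$ satisfy
\[
k\sum_{j\in J}[g_j(z_k)^+]^2+\eta\|z_k-x_0\|\le\theta+1.
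\]
Hence a subsequence converges to a point of $\Omega$, and so $\varphi(z_k)>\mu-1$ for some $k$. Then $\psi=\varphi$ near $z_k$ as well as on $\Omega$. Therefore $z_k$ and its multiplier satisfy the conclusion of Theorem~\ref{thm-scalar} for $\varphi$. The proof of Theorem~\ref{thm-main} is unchanged.
\end{proof}

For Theorem~\ref{thm-scalar}, the condition $\mu>-\infty$ is also necessary, by \eqref{eq-reg}. The last example shows that it is strictly weaker than the original assumption.

\begin{example}
Let $n=m=p=1$, $S=\mathbb{R}$, $f_1(x)=[-x^3,1-x^3]$, and $g_1(x,v)=x-v$ with $v\in[0,1]$. Then $\varphi(x)=1-2x^3\ge1$ on $\Omega=(-\infty,0]$, so Proposition~\ref{prop-ext} applies. On $S$, neither $\varphi$ nor any of the penalized functions $\varphi(x)+\rho(x^+)^2$ is bounded from below.
\end{example}

\section{Conclusions}\label{sec-concl}

We have derived the existence theorem of \cite{QAT}, with its original constants, from one minimization and one upper estimate for the worst-case constraints. The only rules of nonconvex subdifferential calculus required are Fermat's rule and the sum rule. The argument also shows that a lower bound for the scalarized objective on the feasible set is enough.

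\end{document}
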